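# Gaussian and Non-Gaussian Behaviour in Deep Convolutional Networks with Long Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

A convolutional network can be made large by adding channels or by lengthening its filters. The first route is known to lead to a Gaussian process. For the second, Gaussian behaviour has been established in the first layer and reported numerically in deeper ones (Borovykh, 2018). We determine the limit at every depth, for a fixed number of channels, stationary ergodic inputs and independent weights of finite variance. The filters may grow at arbitrary relative rates. In general the limit is a mixture of Gaussian processes. Under a mild condition on the nonlinearity, it is Gaussian exactly when no hidden layer has an atom in its spectrum. In particular, bias-free tanh networks are Gaussian on inputs with continuous spectrum, whereas ReLU networks with two or more hidden layers never are. The limit theorem extends to residual, depthwise and pooling layers. For global filters and smooth odd sigmoidal nonlinearities, we also find the exact order of the distance to normality, jointly in the channel counts and the input.

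## 1 Introduction

The distribution of a neural network with random parameters is both the starting point of training and the prior of a Bayesian model. It is best understood when each unit sums many terms. Neal (1996) showed that a wide network with one hidden layer approaches a Gaussian process, and the same is now known for deep fully connected networks (Lee et al., 2018; Matthews et al., 2018).

In a convolutional layer, the number of terms is the number of channels multiplied by the size of the filter. Existing theory for deep networks sends the first factor to infinity. Yet the second factor is also large in circulant networks (Cheng et al., 2015), large-kernel vision models (Ding et al., 2022) and long convolution sequence models (Fu et al., 2023).

Borovykh (2018) raised the question of whether long filters alone produce a Gaussian process. She applied a Lyapunov-type bound to the first layer, and gave numerical evidence of Gaussian behaviour in deeper networks, where that bound does not apply. The obstacle is weight sharing. All units in a channel use the same weights, so they are neither independent nor exchangeable, even given the previous layer. To our knowledge, the limit of the deep network has not been identified.

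### 1.1 Our contributions

We answer the question for stationary ergodic inputs. Theorem 2 gives the limit for any fixed depth and channel counts, with all filters growing simultaneously. The limit depends neither on their growth rates nor on the weight distribution beyond its variance. Theorem 3 gives a necessary and sufficient condition for the limit to be Gaussian.

Both results follow from one rule. A long random filter multiplies each periodic component of its input by an independent normal variable. It replaces the remainder by a fresh Gaussian field with the same covariance. Theorem 6 shows that this rule can be applied filter by filter in a broad class of architectures.

Theorem 7 treats finite networks with global filters and an arbitrary deterministic input. It gives matching upper and lower bounds on the distance to normality, in terms of an effective width that can be read off from the power spectrum.

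### 1.2 Related work

Novak et al. (2019) and Garriga-Alonso et al. (2019) obtained the Gaussian limit of convolutional networks with many channels. Yang (2019) treated general architectures by writing them as programs, a form of presentation that we also use. Nait-Saada et al. (2024) allowed certain dependent weights. In these convolutional limits the number of channels diverges. Dunlop et al. (2018) analysed repeated linear convolution with Gaussian fields as the depth grows. Our depth is fixed, and our nonlinearities couple the frequencies.

Matthews et al. (2018) handled simultaneously growing fully connected layers by an induction that combines exchangeability with uniform integrability. We use that combination, their linear envelope condition and their topology on random functions. Our exchangeable objects are independent copies of the input passed through one shared filter. This use of copies is familiar from the theory of random projections (Diaconis and Freedman, 1984; Dümbgen and Del Conte-Zerial, 2013).

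The relationship between spectral atoms and ergodicity of Gaussian processes is classical (Maruyama, 1949; Grenander, 1950). Favaro et al. (2025) obtained optimal total variation rates for fully connected networks. The last step in the proof of Theorem 7 adapts their comparison of a normal variance mixture with a normal law.

## 2 The long filter limit

### 2.1 The network

Signals are indexed by sites $t\in\mathbb Z^d$. We follow $m$ input signals at once, so each channel is a field with values in $\mathbb R^m$, with one coordinate per signal. There are $L\ge1$ hidden layers and fixed channel counts $C_0,\dots,C_{L+1}$. Starting from the input channels $g^0_j=X_j$, set

$$
z^\ell_k(t)=\beta_\ell b^\ell_k\mathbf 1+\frac1{\sqrt{C_{\ell-1}}}\sum_{j=1}^{C_{\ell-1}}\sum_{s\in\mathbb Z^d}\sqrt{p^\ell_n(s)}\,w^\ell_{kj}(s)\,g^{\ell-1}_j(t+s),
\qquad g^\ell_k=\phi(z^\ell_k). \tag{1}
$$

Here $\mathbf 1\in\mathbb R^m$ is the vector of ones, and the output is $z^{L+1}$.

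The weights are i.i.d. with mean zero and variance one, and their law does not depend on $n$. The $b^\ell_k$ are independent standard normals, and $\beta_\ell\ge0$. The nonlinearity acts coordinatewise, is continuous, and has a linear envelope: $|\phi(u)|\le c(1+|u|)$. The profile $p_n^\ell$ describes the shape of the filter.

**Definition 1 (Long profiles).** A sequence $p_n$ of finitely supported probability vectors on $\mathbb Z^d$ is *long* if $\sum_s|p_n(s+t)-p_n(s)|\to0$ for every $t$.

Uniform distributions on boxes whose sides all diverge are long. So are causal windows in one dimension, and truncated exponential envelopes with diverging length scale. We assume that every layer has a long profile. No relation between different layers is required.

### 2.2 Inputs and their spectra

The input $X$ is a stationary ergodic random field with $\mathbb E|X(0)|^2<\infty$, independent of the parameters. We study the law of the network *given* $X$.

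Examples include white noise, stationary autoregressions, and periodic signals with a uniformly random shift. In the last case there are finitely many shifts, so our conclusions hold for each of them. A stationary input that is not ergodic can be treated one ergodic component at a time.

A square-integrable stationary field $y$ has a spectral measure $M$ on the torus $(\mathbb R/2\pi\mathbb Z)^d$, defined by

$$
\mathbb E\,y(\tau)y(0)^\top=\int e^{\mathrm i\lambda\cdot\tau}M(d\lambda).
$$

We call the field, or its second moment function, *diffuse* if $M$ has no atoms. We do not subtract the mean, so a nonzero mean gives an atom at $\lambda=0$.

An *eigenfunction* of frequency $\lambda$ is a nonzero square-integrable function of a field that is multiplied by $e^{\mathrm i\lambda\cdot t}$ when the field is shifted by $t$. Let $\Lambda$ be the countable set of frequencies of eigenfunctions of $X$. By ergodicity, each eigenspace is spanned by one function $\chi_\lambda$ of modulus one. These functions are orthonormal. We choose them so that $\chi_0=1$ and $\chi_{-\lambda}=\overline{\chi_\lambda}$.

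Spaces of fields carry the product topology. We write $\mathsf A_N$ for the average over the sites in $\{1,\dots,N\}^d$, and $\xi$ for a standard normal variable.

### 2.3 The spatial recursion

Define a sequence of covariance functions, starting from

$$
R^1(\tau)=\beta_1^2\mathbf 1\mathbf 1^\top+\frac1{C_0}\sum_j\mathbb E\,X_j(\tau)X_j(0)^\top .
$$

Given $R^\ell$, draw independent centred stationary Gaussian fields $Z^\ell_1,\dots,Z^\ell_{C_\ell}$ with that covariance, and put

$$
R^{\ell+1}(\tau)=\beta_{\ell+1}^2\mathbf 1\mathbf 1^\top+\frac1{C_\ell}\sum_k\lim_{N\to\infty}\mathsf A_N\Big[\phi(Z^\ell_k(\cdot+\tau))\,\phi(Z^\ell_k(\cdot))^\top\Big]. \tag{2}
$$

The limit exists almost surely by the ergodic theorem (Krengel, 1985), but it may be random.

Replacing the spatial average by an expectation gives the stationary form of the usual infinite-channel recursion:

$$
K^1=R^1,\qquad K^{\ell+1}(\tau)=\beta_{\ell+1}^2\mathbf 1\mathbf 1^\top+\mathbb E\,\phi(U(\tau))\phi(U(0))^\top,\quad U\sim\mathrm{GP}(0,K^\ell). \tag{3}
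$$

Recursion (2) is what one expects from lengthening the filters one layer at a time. A continuity argument cannot extend this to simultaneous growth, because (2) is discontinuous in $R^\ell$. A narrow band of frequencies approximates an atom, yet the band gives a deterministic $R^{\ell+1}$ and the atom typically gives a random one.

### 2.4 Convergence at any depth

**Theorem 2 (Long filter limit).** For every bounded continuous functional $\Phi$,

$$
\mathbb E[\Phi(z^{L+1})\mid X]\longrightarrow\mathbb E\,\Phi(Z^{L+1})\qquad\text{in probability as }n\to\infty .
$$

To decide when the limit is Gaussian, define $V(q)=\mathbb E\,\phi(\sqrt q\,\xi)^2$. This function is strictly increasing whenever $\phi(u)^2+\phi(-u)^2$ is nondecreasing and nonconstant on $u\ge0$. That includes the ReLU, leaky ReLU, GELU, ELU, tanh and logistic nonlinearities.

**Theorem 3 (Criterion for Gaussian behaviour).** If $V$ is strictly increasing, the following are equivalent.

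1. $Z^{L+1}$ is a Gaussian process.
2. Each of the $m$ coordinates of $Z_1^{L+1}(0)$ is normal.
3. $K^1,\dots,K^L$ are diffuse.
4. $X$ is diffuse, $\beta_1=\dots=\beta_L=0$, and $\mathbb E\,\phi\big(\sqrt{K^\ell_{aa}(0)}\,\xi\big)=0$ for all $a\le m$ and $\ell\le L-1$.

When they hold, the output channels are independent with covariance $K^{L+1}$.

Condition 4 immediately settles the two most common cases.

**Corollary 4.** Suppose there are no biases and the input is not identically zero. A tanh network of any depth has a Gaussian limit if and only if the input is diffuse. A ReLU network has a Gaussian limit if and only if the input is diffuse and $L=1$.

### 2.5 Other architectures

**Definition 5 (Programs).** A *program* starts from the field $g=X$ and performs a fixed finite sequence of steps. Each step appends coordinates to $g$. With $y$ denoting any fixed selection of the current coordinates, the allowed steps are as follows.

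- *Filter.* Append $\sum_s\sqrt{p_n(s)}\,w(s)\,y(t+s)$, with a long profile and fresh weights as in Section 2.1.
- *Pool.* Append $\sum_s p_n(s)\,y(t+s)$, with a long profile.
- *Local map.* Append $\psi\big(\theta,(g(t+s))_{s\in S}\big)$. Here $S$ is a fixed finite set and $\theta$ is a fresh random parameter whose law does not depend on $n$. The map $\psi$ is measurable, and each $\psi(\theta,\cdot)$ is continuous with at most linear growth.

Network (1) is a program. So are networks with depthwise filters, short filters, residual connections and bounded gates.

The *limit program* also starts from $X$ and keeps the local maps. Its *parameters* are the variables $\theta$ and the variables $\Xi$ introduced below. Write $\mathbb E'$ for expectation given the parameters drawn so far, and set

$$
\hat y(\lambda)=\mathbb E'\big[y(0)\overline{\chi_\lambda}\big],\qquad y^\circ(t)=y(t)-\sum_{\lambda\in\Lambda}\hat y(\lambda)\chi_\lambda e^{\mathrm i\lambda\cdot t}. \tag{4}
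$$

A pooling step now appends the constant $\hat y(0)$. A filter step appends

$$
Z(t)=\sum_{\lambda\in\Lambda}\Xi(\lambda)\,\hat y(\lambda)\,\chi_\lambda e^{\mathrm i\lambda\cdot t}+\zeta(t). \tag{5}
$$

The $\Xi(\lambda)$ are fresh standard complex normals, independent except for the constraint $\Xi(-\lambda)=\overline{\Xi(\lambda)}$. When $\lambda=-\lambda$, they are standard real normals. Given the parameters, $\zeta$ is a centred stationary Gaussian field with the covariance of $y^\circ$, independent of all earlier fields. The series converge in mean square.

**Theorem 6 (Replacement rule).** Let $g_n$ be the final field of a program and $G$ that of its limit program. For every bounded continuous $\Phi$,

$$
\mathbb E[\Phi(g_n)\mid X]\longrightarrow\mathbb E[\Phi(G)\mid X]\qquad\text{in }L^2 .
$$

Theorems 2 and 6 are proved in Section 5, and Theorem 3 in Appendix A. We first look at some consequences.

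## 3 Specific limits under the recursion

Suppose that $X-\mathbb EX(0)$ is diffuse. Then (2) involves only finitely many random variables. At each layer $R^\ell(\tau)=M^\ell+S^\ell(\tau)$, where $M^\ell$ is a constant matrix and $S^\ell$ is diffuse.

To pass to the next layer, draw $\alpha_1,\dots,\alpha_{C_\ell}$ independently from $\mathcal N(0,M^\ell)$. Let $\zeta\sim\mathrm{GP}(0,S^\ell)$ and $\mu_k=\mathbb E_\zeta\,\phi(\alpha_k+\zeta(0))$. Then

$$
\begin{aligned}
M^{\ell+1}&=\beta_{\ell+1}^2\mathbf 1\mathbf 1^\top+\frac1{C_\ell}\sum_k\mu_k\mu_k^\top,\\
S^{\ell+1}(\tau)&=\frac1{C_\ell}\sum_k\mathrm{Cov}_\zeta\big(\phi(\alpha_k+\zeta(\tau)),\,\phi(\alpha_k+\zeta(0))\big).
\end{aligned}
$$

Indeed, $Z_k^\ell$ is the sum of $\alpha_k$ and an independent copy of $\zeta$. By Lemma 8 below, $\zeta$ is ergodic and its centred functions are diffuse.

The channel means therefore form a *finite* fully connected network with widths $C_\ell$, Gaussian weights and a smoothed nonlinearity. Lengthening the filters does not widen this network.

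For example, take one diffuse input of unit variance, no biases, $L=2$ and $\phi(u)=\sqrt2\max(u,0)$. Then $M^2=1/\pi$ and $S^2(0)=1-1/\pi$. The output variance is an average of $C_2$ independent copies of $F=\mathbb E_\zeta\,\phi(\alpha+\zeta(0))^2$, which has mean one.

Its second moment is $\mathbb E\,\phi(u)^2\phi(v)^2$ for standard normals with correlation $\cos\vartheta=1/\pi$. The second-order arc-cosine formula (Cho and Saul, 2009) gives

$$
\mathbb EF^2=\frac2\pi\Big[3\sin\vartheta\cos\vartheta+(\pi-\vartheta)(1+2\cos^2\vartheta)\Big]\approx2.027 .
$$

The limiting output thus has excess kurtosis $3\,\mathrm{Var}(F)/C_2\approx3.08/C_2$.

## 4 Measuring convergence by an effective width

We next ask how many channels a long filter is worth. In this section the sites form the finite torus $\Gamma=(\mathbb Z/n\mathbb Z)^d$, every profile is uniform on $\Gamma$, the weights are standard normal, and there are no biases.

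Take $m=C_0=1$. Let $x$ be *any* deterministic signal with $|\Gamma|^{-1}\sum_tx(t)^2=1$. Its power spectrum

$$
P(\lambda)=\Big||\Gamma|^{-1}\sum_tx(t)e^{-\mathrm i\lambda\cdot t}\Big|^2
$$

is a probability vector on the Fourier frequencies of $\Gamma$. Define the effective width $H$ by

$$
\frac1H=\Big(\sum_\lambda P(\lambda)^2\Big)\Big(\sum_{\ell=1}^L\frac1{C_\ell}\Big).
$$

Let $v_1=1$ and $v_{\ell+1}=V(v_\ell)$.

**Theorem 7 (Sharp rate).** Let $\phi$ be odd and twice continuously differentiable, with $\phi,\phi',\phi''$ bounded and $\phi'>0$. There are constants $c,c'>0$, depending only on $\phi$ and $L$, such that

$$
\frac cH\le d_{\mathrm{TV}}\big(z_1^{L+1}(0),\,\mathcal N(0,v_{L+1})\big)\le\frac{c'}H .
$$

The lower bound holds for every centred normal law in place of $\mathcal N(0,v_{L+1})$.

The proof is in Appendix B. With $C$ channels per layer, a flat spectrum gives $H\asymp Cn^d$, and a pure tone gives $H\asymp C$. An $n\times n$ image with zero mean and power proportional to $|\lambda|^{-2}$, a common model of natural images, gives only $H\asymp C\log^2n$.

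## 5 Proof of the limit theorems

We begin with an outline. We freeze the parameters and regard the network as a stationary field driven by $X$. Its law is a random measure, which we follow through the program. To find the effect of one filter, we pass independent copies of the current field through the same weights. The outputs are exchangeable, and the measure we want is their de Finetti measure. A central limit theorem reduces the problem to the overlaps between copies. These overlaps are random in the limit, but they are continuous functions of the eigenfunctions $\chi_\lambda$. Carrying the eigenfunctions through the induction removes the discontinuity noted in Section 2.3.

Every square-integrable function of a stationary field generates another stationary field, and so has a spectral measure. We use three standard facts.

- **(S1)** The mass at $\lambda$ is the squared norm of the projection onto the eigenspace of frequency $\lambda$. Thus the diffuse functions form the orthogonal complement of all eigenfunctions, and their spatial averages tend to zero in $L^2$.
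- **(S2)** The spectral measure of a product of two independent scalar fields is the convolution of their spectral measures. The product is therefore diffuse if either factor is.
- **(S3)** A finite complex measure with Fourier coefficients $R(\tau)$ has no atoms if and only if $\mathsf A_N|R|^2\to0$. This is Wiener's lemma.

The first lemma is the form of the Maruyama–Grenander theorem that we need.

**Lemma 8 (Diffuse Gaussian fields).** If $\zeta$ is a diffuse centred stationary Gaussian field, then every square-integrable function of $\zeta$ with mean zero is diffuse. In particular, $\zeta$ is ergodic.

*Proof.* Let $f$ be a centred polynomial in finitely many values of $\zeta$. By Wick's formula, the covariance of $f$ with its shift by $\tau$ is a finite linear combination of products of covariances of $\zeta$. All factors are bounded. Each product has a factor linking the two copies, of the form $R_{ab}(\tau+s)$ with $s$ fixed. By (S3), $f$ is diffuse. Such polynomials are dense in the mean-zero subspace, and the diffuse functions form a closed subspace by (S1). ∎

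The next lemma makes the growth rates irrelevant.

**Lemma 9 (Averages over long profiles).** Let stationary real fields $Y_n$ converge in distribution to $Y$, with $Y_n(0)$ uniformly integrable. Suppose $\mathsf A_NY\to0$ in $L^1$. Then $\sum_sp_n(s)Y_n(s)\to0$ in $L^1$ for every long profile. Moreover, $\max_sp_n(s)\to0$.

*Proof.* Let $u_N$ be the uniform distribution on $\{1,\dots,N\}^d$. Definition 1 gives $\|p_n-p_n*u_N\|_1\to0$ for fixed $N$. By stationarity and the triangle inequality,

$$
\mathbb E\Big|\sum_sp_n(s)Y_n(s)\Big|\le\|p_n-p_n*u_N\|_1\,\mathbb E|Y_n(0)|+\mathbb E|\mathsf A_NY_n| .
$$

By uniform integrability, the right side tends to $\mathbb E|\mathsf A_NY|$ as $n\to\infty$. Now let $N\to\infty$. The last claim follows from $\max p_n\le\|p_n-p_n*u_N\|_1+N^{-d}$. ∎

We now describe the state of the induction. Regard $\chi=(\chi_\lambda)_{\lambda\in\Lambda}$ as a point in a countable product of unit circles. A shift by $t$ acts on a pair $(\chi,g)$ by translating $g$ and multiplying $\chi_\lambda$ by $e^{\mathrm i\lambda\cdot t}$.

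**Definition 10 (Tame laws).** Let $\mathcal P$ be the set of shift-invariant laws of pairs $(\chi,g)$ for which $\chi$ has the law it has under the input and $\mathbb E|g(0)|^2<\infty$. Convergence in $\mathcal P$ means weak convergence together with convergence of this second moment. A law $\rho\in\mathcal P$ is *tame* if every eigenfunction in $L^2(\rho)$ is a multiple of some $\chi_\lambda$.

For each dimension of $g$, this is a separable metrisable space. Along a convergent sequence, $|g(0)|^2$ is uniformly integrable. A tame law is ergodic. Under a tame law, the remainder $y^\circ$ in (4) is orthogonal to every eigenfunction, and is therefore diffuse.

**Lemma 11 (Overlaps of copies).** Let $\rho_n\to\rho$ in $\mathcal P$, with $\rho$ tame, and compute $\hat y$ under $\rho$. Let $(\chi^u,g^u)$, $u\in\mathbb N$, be independent with law $\rho_n$. Then, for all $u,v,t,t'$,

$$
\mathbb E\Big|\sum_sp_n(s)\,y^u(t+s)\,y^v(t'+s)^\top-\Sigma^{uv}(t,t')\Big|\longrightarrow0,
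$$

where

$$
\Sigma^{uv}(t,t')=
\begin{cases}
\mathbb E_\rho\,y(t)y(t')^\top,&u=v,\\[4pt]
\sum_\lambda\hat y(\lambda)\hat y(\lambda)^*\,\chi^u_\lambda\overline{\chi^v_\lambda}\,e^{\mathrm i\lambda\cdot(t-t')},&u\ne v.
\end{cases} \tag{6}
$$

*Proof.* By Bessel's inequality, the series converges absolutely and uniformly. It is a bounded continuous function of $(\chi^u,\chi^v)$, and it is unchanged when both copies are shifted together. Hence

$$
Y_n(s)=y^u(t+s)y^v(t'+s)^\top-\Sigma^{uv}(t,t')
$$

is stationary and uniformly integrable. It converges in distribution to the field $Y$ given by the same formula under $\rho$. By Lemma 9, applied entrywise, it suffices to show that $\mathsf A_NY\to0$ in $L^1$.

For $u=v$ this is the ergodic theorem. For $u\ne v$, split both copies according to (4). Every product containing a remainder $y^\circ$ is diffuse by (S2), so its average vanishes by (S1).

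It remains to average the product of the two series. If both are truncated to finitely many terms, averaging removes the terms with unequal frequencies and leaves the corresponding truncation of (6). By Cauchy–Schwarz and stationarity, the truncation error tends to zero in $L^1$, uniformly in $N$. ∎

We also use the continuity of de Finetti's representation (Aldous, 1985, Section 7). Let $\nu_n,\nu$ be random probability measures on a Polish space. Then $\nu_n\to\nu$ in distribution, for the weak topology, if and only if $\mathbb E\,\nu_n^{\otimes r}\to\mathbb E\,\nu^{\otimes r}$ weakly for every $r$.

**Proposition 12 (One filter).** Let $\rho_n\to\rho$ be deterministic laws in $\mathcal P$, with $\rho$ tame. Apply a filter step to $(\chi,g)\sim\rho_n$, call its output $z$, and let $\nu_n$ be the law of $(\chi,g,z)$ given $w$. Apply (5) to $(\chi,g)\sim\rho$, and let $\nu$ be the law of $(\chi,g,Z)$ given $\Xi$. Then $\nu_n\to\nu$ in distribution in $\mathcal P$, and $\nu$ is almost surely tame.

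*Proof.* Pass $r$ independent copies through the same filter. The triples $(\chi^u,g^u,z^u)$ have joint law $\mathbb E\,\nu_n^{\otimes r}$. A finite linear combination of the outputs has the form

$$
T=\sum_{u,t}\kappa_{u,t}\cdot z^u(t)=\sum_sc_s\,w(s),\qquad c_s=\sqrt{p_n(s)}\sum_{u,t}\kappa_{u,t}\cdot y^u(t+s).
$$

Lemma 11 gives $\sum_sc_s^2-\sigma^2\to0$ in $L^1$, where

$$
\sigma^2=\sum_{u,v,t,t'}\kappa_{u,t}^\top\,\Sigma^{uv}(t,t')\,\kappa_{v,t'}
$$

is a bounded continuous function of $\chi^1,\dots,\chi^r$. Also, for every $J>0$,

$$
\mathbb E\max_s\,p_n(s)|y^u(t+s)|^2\le J\max_sp_n(s)+\mathbb E_{\rho_n}\big[|y(0)|^2\,;\,|y(0)|^2>J\big].
$$

Uniform integrability therefore gives $\max_s|c_s|\to0$ in probability.

The weights are independent of the copies, and $\log\mathbb E\,e^{\mathrm icw(0)}=-\tfrac12c^2(1+o(1))$ as $c\to0$. It follows that

$$
\mathbb E\big[e^{\mathrm iT}\mid(\chi^u,g^u)_{u\le r}\big]-e^{-\sigma^2/2}\longrightarrow0\qquad\text{in probability}.
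$$

Multiply by a bounded continuous function of the copies and take expectations. This shows that the triples converge jointly in distribution. In the limit the copies have law $\rho^{\otimes r}$, and given the copies, the outputs are centred Gaussian with covariance (6).

Now apply (5) to $r$ copies from $\rho$, using a common $\Xi$ and independent fields $\zeta^u$. Given the copies, the outputs are again centred Gaussian. Since $\mathbb E\,\Xi(\lambda)\overline{\Xi(\lambda')}=\delta_{\lambda\lambda'}$, their covariance for $u\ne v$ is (6). For $u=v$ it is

$$
\sum_\lambda\hat y(\lambda)\hat y(\lambda)^*e^{\mathrm i\lambda\cdot(t-t')}+\mathbb E_\rho\,y^\circ(t)y^\circ(t')^\top=\mathbb E_\rho\,y(t)y(t')^\top . \tag{7}
$$

The limiting law is thus $\mathbb E\,\nu^{\otimes r}$. Hence $\nu_n\to\nu$ in distribution for the weak topology.

Next we include the second moment. We have

$$
\mathbb E|z(0)|^2=\mathbb E_{\rho_n}|y(0)|^2\longrightarrow\mathbb E_\rho|y(0)|^2=\mathbb E|Z(0)|^2 .
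$$

So $f=|g(0)|^2+|z(0)|^2$ is uniformly integrable under the averaged laws $\mathbb E\nu_n$. Consequently, as $J\to\infty$, the weakly continuous functional $\int\min(f,J)\,d\nu_n$ approximates $\int f\,d\nu_n$ in $L^1$, uniformly in $n$. The same approximation holds for $\nu$. This proves convergence in distribution in $\mathcal P$.

Finally, $\sum_\lambda|\Xi(\lambda)\hat y(\lambda)|^2<\infty$ almost surely. For such a $\Xi$, the triple $(\chi,g,Z)$ is a shift-equivariant function of the independent pair $(\chi,g)$ and $\zeta$. The $L^2$ space of that pair splits into the invariant subspaces

$$
L^2(\rho)\ \oplus\ \big(L^2(\rho)\otimes L_0^2(\zeta)\big),
$$

where $L_0^2$ denotes functions of mean zero. Since $y^\circ$ is diffuse, so is $\zeta$. Lemma 8 and (S2) show that the second subspace consists of diffuse functions. All eigenfunctions therefore lie in $L^2(\rho)$, and $\nu$ is tame. ∎

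*Proof of Theorem 6.* After any number of steps, let $\rho_n$ be the law of $(\chi,g_n)$ given the weights and local parameters. Let $\rho$ be the law of $(\chi,G)$ given the parameters of the limit program. We show by induction that $\rho_n\to\rho$ in distribution in $\mathcal P$ and that $\rho$ is almost surely tame. Initially both equal the law of $(\chi,X)$, which is tame by the definition of $\chi$.

Each new law is determined by the previous law and by fresh parameters. By Skorokhod's representation and dominated convergence, it suffices to treat a deterministic sequence $\rho_n\to\rho$ with $\rho$ tame. There are three cases.

- A filter step is covered by Proposition 12.
- For a pooling step, Lemma 9 and ergodicity give $\sum_sp_n(s)y(t+s)\to\hat y(0)$ in $L^1$. The squares are uniformly integrable by Jensen's inequality, so convergence also holds in $L^2$. Appending a constant preserves tameness.
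- For a local step, fix $\theta$. Continuity preserves weak convergence, and linear growth preserves uniform integrability of squares. The new coordinates are equivariant functions of the old ones, so tameness is preserved.

This completes the induction. Averaging over the parameters gives $g_n\to G$ in distribution.

It remains to condition on $X$. Put $f_n=\mathbb E[\Phi(g_n)\mid X]$ and $f=\mathbb E[\Phi(G)\mid X]$. Since $X$ is among the coordinates of both fields, $\mathbb E\,h(X)f_n\to\mathbb E\,h(X)f$ for every bounded continuous $h$. The $f_n$ are uniformly bounded, so $f_n\to f$ weakly in $L^2$.

Now run the program twice on the same input, with independent parameters. This is again a program. Its limit consists of two copies $G,G'$ that are independent given $X$, because the quantities (4) in each branch depend only on the parameters of that branch. Therefore

$$
\mathbb Ef_n^2=\mathbb E\,\Phi(g_n)\Phi(g_n')\longrightarrow\mathbb E\,\Phi(G)\Phi(G')=\mathbb Ef^2 .
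$$

Weak convergence and convergence of norms give convergence in $L^2$. ∎

*Proof of Theorem 2.* Write layer $\ell$ of (1) as $C_\ell C_{\ell-1}$ filter steps followed by local maps. Let $G_j$ be its input channels in the limit program. Summing (5) and adding the bias gives

$$
\begin{aligned}
Z^\ell_k(t)&=\sum_\lambda\alpha_k(\lambda)\chi_\lambda e^{\mathrm i\lambda\cdot t}+\zeta_k(t),\\
\alpha_k(\lambda)&=\beta_\ell b^\ell_k\mathbf 1\,\delta_{\lambda0}+\frac1{\sqrt{C_{\ell-1}}}\sum_j\Xi_{kj}(\lambda)\hat G_j(\lambda).
\end{aligned} \tag{8}
$$

Condition on $X$ and on the parameters of the earlier layers. By (7), the $Z_k^\ell$ are then independent centred Gaussian fields with covariance

$$
R^\ell(\tau)=\beta_\ell^2\mathbf 1\mathbf 1^\top+\frac1{C_{\ell-1}}\sum_j\mathbb E'\,G_j(\tau)G_j(0)^\top .
$$

Tame laws are ergodic, so $\mathbb E'$ may be replaced by a spatial average. This gives (2). Moreover, $R^{L+1}$ is a function of the parameters alone, so $Z^{L+1}$ is independent of $X$. Theorem 6 now gives the result. ∎

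## 6 Keeping or removing the non-Gaussian part

For a bounded, continuous and strictly positive likelihood, the posterior expectation of a bounded continuous functional is a ratio of two expectations covered by Theorem 2. Posteriors therefore converge as well. Under the conditions of Theorem 3, the limiting model has a fixed kernel. Otherwise the kernel $R^{L+1}$ is a latent variable that the data can inform, although every unit has infinitely many inputs.

If a fixed kernel is wanted, a small change of architecture provides one. Before each filter, subtract from every channel its running mean over a long window. This is a pooling step followed by a local map, and in the limit it removes $\hat y(0)$.

Suppose $X-\mathbb EX(0)$ is diffuse and there are no biases. By Lemma 8 and induction, every filter then receives a diffuse field, so only $\zeta$ survives in (5). The limit is Gaussian at every depth, for every nonlinearity allowed in Section 2.1, including ReLU. Its kernel follows (3) with second moments replaced by covariances.

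## 7 Conclusions

Long filters average over the continuous spectrum of a signal, but each spectral atom sees only one random gain per filter. This distinction determines the limit of a deep convolutional network with finitely many channels. Long filters reproduce the infinite-channel Gaussian process when the hidden spectra have no atoms. Biases, periodic inputs and the positive mean of ReLU each create atoms and lead to an explicit non-Gaussian limit.

Our limit theorems assume stationary inputs, and the sharp rate assumes global Gaussian filters and a smooth odd nonlinearity. Nonstationary inputs with general filters remain to be studied. So does gradient training, where the backward pass reuses the filters.

## Appendix A. Proof of the criterion for Gaussian behaviour

We prove the equivalences in Theorem 3. Condition 1 clearly implies condition 2.

*Condition 3 implies condition 1.* If $R^\ell=K^\ell$ is diffuse, each $Z_k^\ell$ is ergodic by Lemma 8. The spatial average in (2) is then an expectation, so $R^{\ell+1}=K^{\ell+1}$. By induction, $R^{L+1}=K^{L+1}$. This also proves the final assertion of the theorem.

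*Conditions 3 and 4 are equivalent.* The kernel $K^1$ is diffuse exactly when $X$ is diffuse and $\beta_1=0$. Suppose $K^\ell$ is diffuse, and let $\mu=\mathbb E\,\phi(U(0))$ for $U\sim\mathrm{GP}(0,K^\ell)$. By Lemma 8, $\phi(U)-\mu$ is diffuse. The only possible atom of $K^{\ell+1}$ is therefore at zero, with mass $\beta_{\ell+1}^2\mathbf 1\mathbf 1^\top+\mu\mu^\top$. It vanishes exactly when $\beta_{\ell+1}=0$ and $\mu=0$.

*Condition 2 implies condition 3.* Suppose otherwise, and let $\ell\le L$ be the first index at which $K^\ell$ has an atom. As above, $R^\ell=K^\ell$. Atoms are positive semidefinite matrices, so some diagonal entry $K^\ell_{aa}$ has total atomic mass $\delta>0$. Put $q=K^\ell_{aa}(0)$.

Take coordinate $a$ in (8). The amplitudes $\alpha_k$ are i.i.d. centred Gaussian elements of the real Hilbert space

$$
\{\alpha\in\ell^2(\Lambda):\alpha(-\lambda)=\overline{\alpha(\lambda)}\}.
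$$

Their law is determined by the atoms of $K_{aa}^\ell$, and $\mathbb E\|\alpha_k\|^2=\delta$. The field $\zeta_k$ has variance $q-\delta$. Thus

$$
R^{\ell+1}_{aa}(0)=\beta_{\ell+1}^2+\frac1{C_\ell}\sum_kF(\alpha_k),\qquad F(\alpha)=\mathbb E_{\chi,\xi}\,\phi\Big(\sum_\lambda\alpha(\lambda)\chi_\lambda+\sqrt{q-\delta}\,\xi\Big)^2 .
$$

The function $F$ is continuous, because the $\chi_\lambda$ are orthonormal and $\phi$ is continuous with a linear envelope. A centred Gaussian measure on a separable Hilbert space gives positive mass to every ball around zero. If $F(\alpha_1)$ were almost surely constant, that constant would therefore be $F(0)=V(q-\delta)$. But $\mathbb EF(\alpha_1)=V(q)>V(q-\delta)$. Hence $F(\alpha_1)$ is not constant. By independence of the $\alpha_k$, neither is $R_{aa}^{\ell+1}(0)$.

This randomness reaches the output. For each later layer $j$,

$$
\mathbb E\big[R^{j+1}_{aa}(0)\mid R^j\big]=\beta_{j+1}^2+V\big(R^j_{aa}(0)\big),
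$$

and $V$ is injective. By induction, $Q=R^{L+1}_{aa}(0)$ is not constant.

Coordinate $a$ of the output has characteristic function $\mathbb E\,e^{-u^2Q/2}$. By uniqueness of Laplace transforms, it is normal only if $Q$ is constant. This contradicts condition 2. ∎

## Appendix B. Proof of the sharp rate

Throughout this proof of Theorem 7, implied constants depend only on $\phi$ and $L$. Write $\mathsf A$ for the average over $\Gamma$.

Given the earlier layers, the channels of $z^\ell$ are independent centred stationary Gaussian fields. Their covariance $r_\ell$ satisfies

$$
r_1(\tau)=\mathsf A[x(\cdot+\tau)x(\cdot)],\qquad r_{\ell+1}(\tau)=\frac1{C_\ell}\sum_k\mathsf A\big[\phi(z_k^\ell(\cdot+\tau))\phi(z_k^\ell(\cdot))\big].
$$

Put $q_\ell=r_\ell(0)$ and $D_\ell=\mathsf A[r_\ell^2]$. Then $q_1=1$ and $0\le q_\ell\le B:=\max(1,\|\phi\|_\infty^2)$. Parseval's identity gives $D_1=\sum_\lambda P(\lambda)^2$.

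### B.1 Fluctuations created by one layer

Let $h(u_1,u_2)=\phi(u_1)\phi(u_2)$. Let $U,U'$ be jointly centred Gaussian vectors in $\mathbb R^2$ with cross-covariance matrix $\Sigma$. Define $f(\theta)=\mathbb E\,h(U)h(U')$ after replacing $\Sigma$ by $\theta\Sigma$, for $0\le\theta\le1$. Gaussian interpolation gives

$$
f'(\theta)=\sum_{j,k}\Sigma_{jk}\,\mathbb E\,\partial_jh(U)\,\partial_kh(U').
$$

Since $h$ is even, its first derivatives are odd, and $f'(0)=0$. A second differentiation gives $|f''|\lesssim\sum_{j,k}\Sigma_{jk}^2$. Hence $|\mathrm{Cov}(h(U),h(U'))|\lesssim\sum_{j,k}\Sigma_{jk}^2$.

Apply this to the values of one channel at the pairs of sites $(t+\tau,t)$ and $(t'+\tau,t')$, and average over $t,t'$. Each of the four squared cross-covariances averages to $D_\ell$, so

$$
\mathrm{Var}\big(r_{\ell+1}(\tau)\mid r_\ell\big)\lesssim D_\ell/C_\ell . \tag{9}
$$

For a matching lower bound at $\tau=0$, note that $V'(q)=\tfrac12\mathbb E\,(\phi^2)''(\sqrt q\,\xi)$ is continuous on $[0,B]$. At zero it equals $\phi'(0)^2>0$. For $q>0$ it equals $q^{-1/2}\,\mathbb E[\xi\,(\phi\phi')(\sqrt q\,\xi)]>0$. Thus $V'\asymp1$ on $[0,B]$.

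Given $r_\ell$, the projection of $\mathsf A[\phi(z^\ell_k)^2]$ onto the second Wiener chaos is $V'(q_\ell)\,\mathsf A[(z^\ell_k)^2-q_\ell]$. Its variance is $2V'(q_\ell)^2D_\ell$. Together with (9), this gives

$$
\mathrm{Var}(q_{\ell+1}\mid r_\ell)\asymp D_\ell/C_\ell . \tag{10}
$$

### B.2 Propagation through the layers

Let $\Psi(q,r)=\mathbb E\,\phi(u)\phi(u')$ for centred normals with common variance $q$ and covariance $r$. Oddness gives $\Psi(q,0)=0$.

Also, $\partial_r\Psi=\mathbb E\,\phi'(u)\phi'(u')\asymp1$ for $q\le B$. This holds because $\phi'$ is bounded, continuous and positive, and $|u|,|u'|\le2\sqrt B$ with probability at least one half. Hence

$$
\big|\mathbb E[r_{\ell+1}(\tau)\mid r_\ell]\big|=|\Psi(q_\ell,r_\ell(\tau))|\asymp|r_\ell(\tau)| .
$$

Combining this with (9) gives $\mathbb E[D_{\ell+1}\mid r_\ell]\asymp D_\ell$. Therefore $\mathbb ED_\ell\asymp D_1$ at every layer.

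By the law of total variance, (10) and $V'\asymp1$,

$$
\mathrm{Var}\,q_{\ell+1}=\mathrm{Var}\,V(q_\ell)+\mathbb E\,\mathrm{Var}(q_{\ell+1}\mid r_\ell)\asymp\mathrm{Var}\,q_\ell+D_1/C_\ell .
$$

It follows that $\mathrm{Var}\,q_\ell\lesssim1/H$ at every layer, and that

$$
\mathrm{Var}\,q_{L+1}\asymp1/H. \tag{11}
$$

We also need the bias $\varepsilon_\ell=|\mathbb Eq_\ell-v_\ell|$. The function $V$ is bounded and is smooth near $v_\ell>0$. So on $[0,B]$ it differs from its tangent at $v_\ell$ by $O((q-v_\ell)^2)$. Since $\varepsilon_\ell\le B$, we obtain $\varepsilon_{\ell+1}\lesssim\varepsilon_\ell+\mathrm{Var}\,q_\ell$, with $\varepsilon_1=0$. Writing $Q=q_{L+1}$ and $v=v_{L+1}$, we conclude that

$$
|\mathbb EQ-v|+\mathbb E(Q-v)^2\lesssim1/H. \tag{12}
$$

### B.3 From variance to total variation

The output $z=z_1^{L+1}(0)$ has law $\mathbb E\,\gamma_Q$, where $\gamma_q=\mathcal N(0,q)$. Let $\dot\gamma_v$ be the derivative of $\gamma_q$ in $q$ at $v$, viewed as a signed measure. For $q\in[0,B]$,

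$$
\|\gamma_q-\gamma_v-(q-v)\dot\gamma_v\|_{\mathrm{TV}}\lesssim(q-v)^2 .
$$

This follows from Taylor's theorem for the density when $|q-v|\le v/2$, and from boundedness of the left side otherwise. Averaging over $Q$ and using (12) proves the upper bound.

For the lower bound, put $Y=e^{-Q/2}$. Then $\mathbb E\cos z=\mathbb EY$ and $\mathbb E\cos(\sqrt2z)=\mathbb EY^2$. Every centred normal variable $N$ satisfies $\mathbb E\cos(\sqrt2N)=(\mathbb E\cos N)^2$. Each cosine expectation changes by at most $2d_{\mathrm{TV}}(z,N)$ when $z$ is replaced by $N$. Therefore

$$
6\,d_{\mathrm{TV}}(z,N)\ge\mathrm{Var}\,Y\ge\tfrac14e^{-B}\,\mathrm{Var}\,Q .
$$

Equation (11) completes the proof. ∎
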